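# A Sharp Memorization Threshold for Universal Denoising over Finite-Input General-Output Noisy Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an unsupervised denoiser for a known finite-input, general-output (FIGO) channel can match the best sliding-window denoiser with a *long* window. Existing unconditional guarantees need the number of possible windows to be smaller than the data length $n$. We replace this requirement by one quantity: the probability $\mu_k$ that a genie who knows the clean sequence can tell where a noisy window of order $k$ was taken from. For every channel with linearly independent densities that share a common overlap, including the Gaussian channel, one denoiser matches the best $k$-th order rule on every individual sequence, simultaneously for all $k$ with $\mu_k=o(1/\sqrt{\log n})$. It runs in polynomial time for each fixed accuracy, whatever $k$ is. The threshold is sharp for every such channel. In particular, vanishing regret can be guaranteed from the average number of occurrences of a clean window exactly when that number grows faster than $\sqrt{\log n}$. Without the overlap, $\mu_k=o(1/\log n)$ suffices, and this too cannot be improved in general.

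## 1 Introduction

In DNA sequencing and digital communication, a finite-valued sequence is observed through continuous-valued noise. The *universal* approach to recovering it (Weissman et al., 2005; Dembo and Weissman, 2005) assumes a known channel and no model for the source. Its target is the best sliding-window denoiser of order $k$, selected by a genie who knows the clean sequence.

The obstacle has always been the window size. For an alphabet of size $M$, both the running time and the sample requirement of the scheme of Dembo and Weissman grow with $M^{2k+1}$. Park and Moon (2020) proposed Gen-CUDE to remove this dependence, and their experiments show that long windows can work well. Their bound, however, assumes that training has already found an accurate conditional distribution. This leaves the underlying question open: *on which sequences can a long-window denoiser be learned from the noisy data alone, and can this be done without time exponential in $k$?*

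One obstruction is clear. Given a long noisy window, the genie may recognize its position and look up the clean symbol. We call the probability of recognizing the position the *memorization probability* $\mu_k$. We show that memorization is the only obstruction, and we find how rare it must be. The paper makes three contributions.

- **Algorithmic:** We construct a denoiser, Mask-DUDE, which is not given $k$ and takes $n^{O(1/\epsilon)}$ operations for accuracy $\epsilon$.
- **Achievability:** On every individual sequence, it comes within $\epsilon$ of the best denoiser of every order $k$ with $\mu_k\le\gamma(\epsilon)/\sqrt{\log n}$. There is no other restriction on $k$.
- **Converse:** For every $\gamma>0$, every denoiser has regret bounded away from zero on some sequence with $\mu_k\le\gamma/\sqrt{\log n}$, regardless of its running time.

## 2 Notations and Problem Setting

The clean sequence $x^n$ takes values in $\mathcal A=\{0,\dots,M-1\}$, with $M\ge2$. A memoryless channel with densities $\{f_a\}_{a\in\mathcal A}$ on $\mathbb R$ produces $Y^n$. Logarithms are natural.

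**Assumption 1.** The densities $f_a$ are linearly independent in $L_1$.

Under this assumption there are functions $h_a$ and a constant $H\ge1$ with
$$|h_a|\le H,\qquad \int h_af_{a'}=\mathbf 1\{a=a'\}.\tag{1}$$
Indeed, the Gram matrix with entries $\int f_af_{a'}/\sum_cf_c$ is invertible, so suitable linear combinations of the bounded functions $f_a/\sum_cf_c$ satisfy (1).

**Assumption 2.** The densities have a common overlap: $\alpha\triangleq\int\min_af_a>0$.

This holds whenever the densities are everywhere positive, as for Gaussian noise or Gaussian kernel estimates of flowgram densities.

The loss matrix $\Lambda$ has entries in $[0,1]$, and the average loss is $L=\frac1n\sum_i\Lambda(x_i,\hat X_i)$. The Bayes response to a vector $v$ is $\mathcal B(v)=\arg\min_{\hat x}\sum_av_a\Lambda(a,\hat x)$.

Let $K=2k+1\le n$, and write $x_{(i)}=x_{i-k}^{i+k}$. Indices are cyclic, which changes the usual benchmark by $O(k/n)$. For $u\in\mathcal A^K$ and a set $S$ of window coordinates, put $f_u(y_S)=\prod_{s\in S}f_{u_s}(y_s)$. Marginals of mixtures are written in the same way.

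Let $I$ be a uniform position, $U=x_{(I)}$ and $\mathbf Y\sim f_U$. Then $\mathbf Y$ has density $p=\frac1n\sum_if_{x_{(i)}}$. The benchmark and the memorization probability are
$$D^k_{x^n}=\min_{\phi}\mathbb E\,\Lambda(U_0,\phi(\mathbf Y)),\qquad 
\mu_k(x^n)=\max_{\psi}\Pr(\psi(\mathbf Y)=I)=\frac1n\int\max_if_{x_{(i)}}.$$
The quantity $\mu_k$ is nondecreasing in $k$. If $N_k(x^n)$ is the number of distinct windows in $x^n$, then
$$\mu_k\le N_k/n\le M^{2k+1}/n.\tag{2}$$
Both inequalities can be very loose. For instance, noise can make $\mu_k$ small even if no window is repeated.

The posterior probability of the true position given $\mathbf Y_S$ is
$$\pi_S=\frac{f_U(\mathbf Y_S)}{n\,p(\mathbf Y_S)}.$$
We write $\pi$ when $S$ is the whole window. Guessing $I$ by sampling from its posterior succeeds with probability $\mathbb E\pi$, so $\mathbb E\pi\le\mu_k$.

## 3 Related Work

### 3.1 DUDE, Gen-DUDE and Gen-CUDE

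**DUDE** (Weissman et al., 2005) treats a finite output alphabet $\mathcal Z$ and is universal when $k|\mathcal Z|^{2k}=o(n/\log n)$. Its benchmark may also depend on the realized noise, which would be degenerate for continuous outputs. Viswanathan and Ordentlich (2009) proved a worst-case regret lower bound of order $c^k/\sqrt n$.

**Gen-DUDE** (Dembo and Weissman, 2005) covers FIGO channels. Its deviation bound has a prefactor exponential in $M^{2k+1}$. Neither this guarantee nor that of DUDE applies once $M^{2k+1}>n$.

**Gen-CUDE** (Park and Moon, 2020) follows Moon et al. (2016) and Ryu and Kim (2018). It trains a network to predict the quantized center of a window from its context. Its theorem assumes that the trained network is uniformly accurate. Our Theorem 2 shows that no denoiser can satisfy the conclusion of that theorem unconditionally with arbitrarily small error.

### 3.2 Memorization and learning mixtures

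Hunt, Kamb and Ganguli (2026) describe memorization in local diffusion models through the posterior on the training example that produced a noisy patch. Their models are given the clean training set. We use a similar posterior to determine when clean data can be dispensed with.

Romanov, Bendory and Ordentlich (2022) learn $N$ random centers of a Gaussian mixture from independent samples. At positive rates below capacity, a bounded number of samples per center suffices for fixed accuracy. Above capacity, they prove that $\Omega(\sqrt{\log N/\log\log N})$ samples per center are needed. This is the closest precedent for our converse, and Step 2 of Appendix B follows their information-counting strategy. A regret bound must also show that the genie *succeeds* where the learner fails. We therefore work in the normal-approximation range around capacity (Polyanskiy, Poor and Verdú, 2010). Our upper bound has to handle arbitrary centers, which need not be separated or recoverable, observed through overlapping windows.

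Several of our tools are borrowed. The weight update is a batched form of predictive recursion (Newton, 2002), or Soft-Bayes (Orseau, Lattimore and Legg, 2017), and (4) is the analogue of the latter's single-expert inequality. Validation on masked coordinates is the principle of Noise2Self (Batson and Royer, 2019). Lemma 2 adapts the chain-rule argument of Sharan et al. (2018). Unbiased loss estimates are standard in the DUDE literature; see Moon et al. (2016).

## 4 Main Results

### 4.1 Intuition for Mask-DUDE

We begin with a stable form of the identity behind Gen-CUDE (Park and Moon, 2020, Lemma 1). It says that learning the joint law of a context $c$ and the noisy center $y$ is enough for denoising.

**Lemma 1.** *Let $v_a(c)$ and $v'_a(c)$ be nonnegative and integrable. Put $P(c,y)=\sum_av_a(c)f_a(y)$, and define $P'$ likewise. Let the risk of a rule $\phi$ be $\sum_a\iint v_a(c)f_a(y)\Lambda(a,\phi(c,y))$. Then the rule $\mathcal B\big((v'_a(c)f_a(y))_a\big)$ has risk within $MH\|P-P'\|_1$ of the minimum.*

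*Proof:* By (1), $v_a(c)-v'_a(c)=\int h_a(y)(P-P')(c,y)\,dy$. Hence $\sum_a\|v_a-v'_a\|_1\le MH\|P-P'\|_1$. The stated rule is optimal under $v'$. Replacing $v'$ by $v$ changes the difference between the risks of two rules by at most $\sum_a\|v_a-v_a'\|_1$. ∎

Learning a mixture weight costs about $K$ nats, and we will see that only $K=O(\log n)$ matters. This leads to density estimation when $\mu_k\log n$ is small.

To gain the square root, we hide a small multiple of $\sqrt K$ coordinates. Under Assumption 2, this hardly affects the genie. Yet the hidden coordinates suffice to check a list of $e^{c\sqrt K}$ guesses for the clean window.

Windows with $\pi_S\ge e^{-c'\sqrt K}$ can then be decoded from a model that is accurate only up to a factor $e^{c'\sqrt K}$. Such a crude model is learned $\sqrt K$ times faster. The remaining windows have very diffuse position posteriors, so density estimation works for them once the decoded windows are set aside.

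### 4.2 Algorithm Description

Fix $\delta=1/J$, where $J\ge20$ is an integer, and set
$$\bar k=\lceil\delta^{-1/2}\log n\rceil,\qquad B=2\bar k+1,\qquad T=\lfloor\delta n/B\rfloor,\qquad \beta=\frac1{\delta T}.$$
A *batch* consists of $B$ consecutive window centers. Its *span* is the set of positions within distance $\bar k$ of these centers. We draw $2T$ batches at independent uniform locations and use the same batches for every $k\le\bar k$.

**The learner.** The input is a family of nonnegative functions $\hat F_u$, $u\in\mathcal A^K$, and $T$ batches of observations $o_{t,1},\dots,o_{t,B}$, for $0\le t<T$. Starting from uniform weights $w_0$, put
$$g_t=\sum_uw_t(u)\hat F_u,\qquad 
w_{t+1}(u)=\frac{w_t(u)}{1+\beta B}\Big(1+\beta\sum_{s=1}^B\frac{\hat F_u(o_{t,s})}{g_t(o_{t,s})}\Big).\tag{3}$$
The weights stay positive and sum to one. The learner returns $w_\tau$, where $\tau$ is uniform on $\{0,\dots,T-1\}$.

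**The plain candidate.** Run the learner on the noisy windows of the first $T$ batches, with $\hat F_u=f_u$. Call the result $w$, and put $g=\sum_uw(u)f_u$. On a window $y$, output the Bayes response to $\big(\sum_{u:u_0=a}w(u)f_u(y)\big)_a$.

**The window test.** This test and the next candidate are used only when $M^K>\sqrt n$. Set
$$\eta=\delta^2/\sqrt K,\qquad b=\eta K,\qquad \kappa=\delta^2b/(200H^2).$$
Each coordinate independently receives color $j\in\{0,\dots,J\}$ with probability $\eta$ for each $j$, and otherwise remains uncolored. Among the *noncentral* coordinates of a window, let $R_j$ be those of color $j$ and $S_0$ the uncolored ones. Put $S_j=S_{j-1}\cup R_j$ for $j\ge1$.

In each round $j=1,\dots,J$, draw $\lceil e^{5\kappa}\rceil$ independent strings from the distribution proportional to $w(v)f_v(y_{S_{j-1}})$. A string $v$ *passes* if
$$\hat d_j(v)\triangleq\sum_{s\in R_j}\big(1-h_{v_s}(y_s)\big)\le3\delta b.$$
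By (1), $\hat d_j(v)$ is an unbiased estimate of the number of errors of $v$ on $R_j$.

Let $\sigma$ be the first round in which a string passes, with $\sigma=\infty$ if there is none. Draw an independent level $\ell$, uniform on $\{0,\dots,J-1\}$. The window is *accepted* if $\sigma\le\ell$, and its *decoding* is then the first passing string.

Let $\xi$ collect the colors, the level and the sampling seeds. Acceptance depends only on $(\xi,y_{S_\ell})$.

**The masked candidate.** Convert each window into an observation
$$O=\dagger\ \text{ if accepted},\qquad O=(\xi,y_{S_\ell\cup\{0\}})\ \text{ if rejected}.$$
Given the clean window $u$, let $F_u$ be the density of $O$. On rejected observations it equals $f_u(y_{S_\ell\cup\{0\}})$, relative to the law of $\xi$ and Lebesgue measure. The value $F_u(\dagger)$ is the acceptance probability.

Let $\hat F_u=F_u$ away from $\dagger$. Let $\hat F_u(\dagger)$ be the acceptance frequency in $n$ simulations, plus $\delta/2$. Run the learner on the last $T$ batches, with an independent $\xi$ for each window, and obtain $w'$.

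Partition the positions into $\lceil n/(k+1)\rceil\le3n/K$ intervals, called *blocks*, of length at most $k+1$. To denoise position $i$, draw a new coloring of the positions, conditioned on $i$ having color $0$. Test all windows centered in the block of $i$, using this common coloring.

- If the window at $i$ is accepted, take the leftmost accepted window of the block. Let $\tilde X_i$ be the symbol that its decoding assigns to position $i$, and output $\arg\min_{\hat x}\Lambda(\tilde X_i,\hat x)$.
- Otherwise, output the Bayes response to $\big(\sum_{u:u_0=a}w'(u)f_u(y_{S_\ell\cup\{0\}})\big)_a$, where $y$ is the window at $i$.

> **Algorithm 1: Mask-DUDE**
>
> **Input:** $Y^n$, the channel, $\Lambda$ and $\delta$.
>
> 1. For every $k\le\bar k$, train the plain candidate. If $M^{2k+1}>\sqrt n$, also train the masked candidate.
> 2. Holding the trained weights fixed, compute for each candidate
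> $$\hat L=\frac1n\sum_i\sum_ah_a(Y_i)\,\Lambda\big(a,\hat X_i(Y^{i,a})\big),$$
> where $Y^{i,a}$ is $Y^n$ with $Y_i$ replaced by an independent draw from $f_a$.
> 3. **Output** the reconstruction of the candidate with the smallest $\hat L$.

We charge unit cost for real arithmetic, for evaluating $f_a$ and $h_a$, and for drawing from $f_a$ or a uniform distribution. The total cost is $M^Bn^{O(1)}=n^{O(1/\sqrt\delta)}$.

### 4.3 Theoretical Analysis

**Theorem 1.** *Let Assumption 1 hold. For every $\epsilon\in(0,1)$ there are $\delta,\gamma>0$ and $n_0$ such that Mask-DUDE takes $n^{O(1/\epsilon)}$ operations and satisfies the following for all $n\ge n_0$ and all $x^n$.*

*(a) If Assumption 2 holds, then*
$$\mathbb EL\le\min\Big\{D^k_{x^n}:\ \mu_k(x^n)\le\frac{\gamma}{\sqrt{\log n}}\Big\}+\epsilon.$$

*(b) Without Assumption 2, the same inequality holds with $\gamma/\log n$ in place of $\gamma/\sqrt{\log n}$.*

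**Theorem 2.** *Let $\Lambda$ be the Hamming loss.*

*(a) Suppose that two input symbols, say $0$ and $1$, satisfy $f_0\ne f_1$ and $\int\min(f_0,f_1)>0$. For every $\gamma>0$ there is $\epsilon>0$ such that, for all large $n$ and some $k=\Theta(\log n)$, every randomized denoiser has a sequence $x^n$ with*
$$\mu_k(x^n)\le\frac{N_k(x^n)}n\le\frac\gamma{\sqrt{\log n}}\qquad\text{and}\qquad\mathbb EL\ge D^k_{x^n}+\epsilon.$$

*(b) Let $M=3$, and let $f_a$ be uniform on $[0,3)\setminus[a,a+1)$. This channel satisfies Assumption 1, and the conclusion of (a) holds for it with $\gamma/\log n$ in place of $\gamma/\sqrt{\log n}$.*

*Proof:* See Appendices A and B of the Supplementary Material.

Letting $\epsilon$ tend to zero slowly in Theorem 1, and using (2), gives the threshold.

**Corollary.** *Let Assumptions 1 and 2 hold, let $\Lambda$ be the Hamming loss, and let $a_n\ge1/n$. Then*
$$\inf_{\hat X^n}\ \sup_{(x^n,k):\ \mu_k(x^n)\le a_n}\big(\mathbb EL-D^k_{x^n}\big)_+\to0
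\quad\Longleftrightarrow\quad a_n\sqrt{\log n}\to0.$$
*The same equivalence holds with $N_k/n$ in place of $\mu_k$.*

The ratio $n/N_k$ is the average number of occurrences of a window that appears in $x^n$. Its critical order is thus $\sqrt{\log n}$. Theorem 2(b) shows that Assumption 2 cannot be dropped from this statement.

For an example, let $x^n$ be a concatenation of reads, as in amplicon sequencing. Suppose each read is one of $m$ templates, each of length at least $K$, whose total length is $G$. Then $N_k\le G+m^2K$. Theorem 1(a) applies as soon as $G+m^2K=o(n/\sqrt{\log n})$, even when $K$ is a power of $n$.

## 5 Conclusion

The number of possible windows can be replaced by the probability that a noisy window reveals its position. For overlapping FIGO channels, the critical order of this probability is $1/\sqrt{\log n}$, and it is attained in polynomial time at each fixed accuracy.

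The threshold is sharp in the minimax sense; particular sequences above it may still be easy. The algorithm is a theoretical construction with a large exponent and a large $n_0$. We make no claim that a network trained by gradient descent reaches the threshold. That question remains open, as does the exact threshold for each channel without a common overlap.

# Supplementary Material

## Appendix A: Proof of Theorem 1

Constants $C,c>0$ depend only on the channel. The parameter $\delta$ is fixed, and asymptotic notation may depend on it. Note that $B=\Theta(\log n)$ and $n\beta=\Theta(\log n)$. If $k\le\bar k$ and $M^K>\sqrt n$, then $K=\Theta(\log n)$ and $b,\kappa=\Theta(\sqrt{\log n})$.

We first reduce to logarithmic windows.

**Lemma 2.** *For all $x^n$ and $k$, we have $D^{\bar k}_{x^n}\le D^k_{x^n}+C\sqrt\delta$.*

*Proof:* Let $X_j=x_{I+j}$, a stationary process, and let $V_j$ be its channel output. The chain rule for mutual information and memorylessness give
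$$\sum_{j=0}^{\bar k}\mathrm{MI}(X_j;V_j\mid V_0^{j-1})=\mathrm{MI}(X_0^{\bar k};V_0^{\bar k})\le\log n.$$
Some term is therefore at most $\sqrt\delta$.

For any input law $\rho$, put $f_\rho=\sum_a\rho_af_a$. By Pinsker's inequality, the single-letter mutual information is at least
$$\tfrac12\sum_a\rho_a\|f_a-f_\rho\|_1^2\ge\tfrac18\sum_{a,a'}\rho_a\rho_{a'}\|f_a-f_{a'}\|_1^2\ge c\,(1-\max_a\rho_a).$$
Apply this to the conditional law of $X_j$ given $V_0^{j-1}$. By stationarity, $X_0$ can be guessed from at most $\bar k$ preceding outputs with error probability at most $C\sqrt\delta$. Hence
$$D^{\bar k}_{x^n}\le\mathbb E\min_{\hat x}\Lambda(X_0,\hat x)+C\sqrt\delta\le D^k_{x^n}+C\sqrt\delta.\qquad∎$$

From now on $k\le\bar k$. The next lemma controls the overlap between windows in a batch.

**Lemma 3.** *There are sets $\mathcal T_u\subset\mathbb R^K$ and integers $m_u\ge1$ such that at most $m_u$ windows of any batch lie in $\mathcal T_u$, and*
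$$\Pr(\mathbf Y\notin\mathcal T_U)=o(1),\qquad\mathbb E[m_U\pi]\le O(\mu_k)+B/\sqrt n.$$

*Proof:* We define an exceptional set $\mathcal P$ of at most $\sqrt n$ strings. If $M^K\le\sqrt n$, take $\mathcal P=\mathcal A^K$. Otherwise, number the coordinates $1,\dots,K$. Put $u$ in $\mathcal P$ if, for some $1\le s\le\theta K$, at most $\theta K$ indices $j\le K-s$ have $u_j\ne u_{j+s}$.

Such a string is determined by $s$, its first $s$ symbols, and the locations and values of the mismatches. Thus
$$|\mathcal P|\le KM^{2\theta K}e^{K\,\mathrm{ent}(\theta)},$$
where $\mathrm{ent}$ is the binary entropy. This is at most $\sqrt n$ for a small constant $\theta=\theta(\delta)$ and large $n$.

For $u\in\mathcal P$, take $\mathcal T_u=\mathbb R^K$ and $m_u=B$. If $u$ occurs $n_u\ge1$ times, then $\Pr(U=u)=n_u/n$, and $\pi\le1/n_u$ on this event. These strings therefore contribute at most $B|\mathcal P|/n$ to $\mathbb E[m_U\pi]$.

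For $u\notin\mathcal P$, let $\mathcal T_u$ consist of those $y$ that satisfy
$$\sum_{j\le K-s}h_{u_j}(y_{j+s})<K-s-\frac{\theta K}2<\sum_{j\le K-s}h_{u_j}(y_j)\qquad\text{for all }1\le s\le\theta K.$$
Under $f_u$, the left sum has mean less than $K-s-\theta K$, and the right sum has mean $K-s$. Hoeffding's inequality gives $f_u(\mathcal T_u^c)\le2Ke^{-c\theta^2K}=o(1)$.

The left sum for one window equals the right sum for the window starting $s$ positions later. Two windows in $\mathcal T_u$ are therefore more than $\theta K$ apart, and we may take $m_u=\lceil B/(\theta K)\rceil=O(1)$. Finally, use $\mathbb E\pi\le\mu_k$. ∎

We record two facts that apply to both runs of the learner. First, $w_T(u)\le1$ and $\log(1/w_0(u))\le B\log M=\delta\beta BT\log M$. Multiplying the updates (3) gives, for every $u$ and all data,
$$\frac1T\sum_{t<T}\log\Big(1+\beta\sum_s\frac{\hat F_u(o_{t,s})}{g_t(o_{t,s})}\Big)\le(1+C\delta)\beta B.\tag{4}$$

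Second, let $F_u$ be the true observation densities, and put $P=\frac1n\sum_iF_{x_{(i)}}$. In the first run, $F_u=f_u$ and $P=p$. Call a batch *fresh* if its span avoids all earlier spans. Spans have fewer than $2B$ positions. Given the past, a batch is thus fresh with probability at least $1-2T\cdot4B/n\ge1-8\delta$, and the noise in a fresh batch is independent of the past. Define
$$P_t=\frac1B\sum_i\Pr(\text{batch $t$ is fresh and contains center $i$}\mid\text{past})\,F_{x_{(i)}}.$$
For every nonnegative function $\varphi$ determined by the past,
$$P_t\le P,\qquad\int P_t\ge1-8\delta,\qquad\mathbb E\Big[\sum_s\varphi(o_{t,s})\,\Big|\,\text{past}\Big]\ge B\int\varphi P_t.\tag{5}$$

In Lemmas 4–7, the test data are independent of the training data. We remove this convention at the end.

**Lemma 4.** *Suppose $\hat F_u\ge F_u$ and $\int\hat F_u\le1+\delta$ for all $u$. Let $\mathcal T_u$ be sets of observations that each batch hits at most $m_u$ times. Suppose that, for $O\sim F_U$,*
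$$\Pr\big(O\in\mathcal T_U,\ \ \beta m_UF_U(O)\le\delta^2P(O)\big)\ge1-\zeta.$$
*Then $\mathbb E\big\|\sum_uw_\tau(u)F_u-P\big\|_1\le C\sqrt{\delta+\zeta}$.*

*Proof:* Put $G_u=\mathcal T_u\cap\{P>0,\ \beta m_uF_u\le\delta^2P\}$ and $\tilde g_t=g_t+\delta P$. The quantity
$$z=\beta\sum_s\mathbf 1_{G_u}(o_{t,s})\frac{F_u(o_{t,s})}{\tilde g_t(o_{t,s})}$$
has at most $m_u$ nonzero terms, each at most $\delta/m_u$. So $z\le\delta$, and the $t$-th logarithm in (4) is at least $\log(1+z)\ge(1-\delta)z$. By (5),
$$\mathbb E\int\frac{P_\tau\mathbf 1_{G_u}F_u}{\tilde g_\tau}\le1+C\delta.$$

Average this over the law of $U$. The function $\bar F=\sum_u\Pr(U=u)\mathbf 1_{G_u}F_u$ satisfies $\bar F\le P$ and $\int\bar F\ge1-\zeta$. Hence $\psi=\min(P_\tau,\bar F)$ satisfies
$$\psi\le P,\qquad\int\psi\ge1-8\delta-\zeta,\qquad\mathbb E\int\psi^2/\tilde g_\tau\le1+C\delta.$$
Since $\int\tilde g_\tau\le1+2\delta$, expanding the square gives
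$$\mathbb E\int\frac{(\psi-\tilde g_\tau)^2}{\tilde g_\tau}\le C(\delta+\zeta).$$
By Cauchy–Schwarz, $\mathbb E\|\psi-\tilde g_\tau\|_1\le C\sqrt{\delta+\zeta}$. Finally, $\|\psi-P\|_1\le8\delta+\zeta$ and $\|\tilde g_\tau-\sum_uw_\tau(u)F_u\|_1\le2\delta$. ∎

The next lemma is where the square root enters.

**Lemma 5.** *If $M^K>\sqrt n$ and $\mu_k\sqrt{\log n}\to0$, then the mixture $g$ from the first run satisfies*
$$\Pr\big(f_U(\mathbf Y)>ne^\kappa g(\mathbf Y)\big)\le16\delta+o(1).$$

*Proof:* Take $\mathcal T_u$ and $m_u$ from Lemma 3, and put $A_{u,t}=\mathcal T_u\cap\{f_u>ne^\kappa g_t\}$. Since $n\beta\ge1$, a batch that hits $A_{u,t}$ contributes a logarithm of at least $\kappa$ to (4). It hits that set at most $m_u$ times. Thus (4) and (5) give
$$\mathbb E\int_{A_{u,\tau}}P_\tau\le\frac{C\beta m_u}\kappa.\tag{6}$$

By Lemma 3, we can choose $\lambda=o(1/\sqrt{\log n})$ with $\mathbb E[m_U\pi]=o(\lambda)$. The events $\mathbf Y\notin\mathcal T_U$ and $m_U\pi>\lambda$ then have probability $o(1)$. The event $P_\tau(\mathbf Y)<p(\mathbf Y)/2$ has probability at most $2\,\mathbb E\int(p-P_\tau)\le16\delta$.

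Outside these three events,
$$f_U(\mathbf Y)=n\pi\,p(\mathbf Y)\le\frac{2n\lambda}{m_U}P_\tau(\mathbf Y).$$
By (6), the remaining probability is at most
$$\sum_u\Pr(U=u)\frac{2n\lambda}{m_u}\,\mathbb E\int_{A_{u,\tau}}P_\tau\le\frac{Cn\beta\lambda}\kappa=O(\lambda\sqrt{\log n})=o(1).\qquad∎$$

We now show that rejected windows rarely reveal their positions.

**Lemma 6.** *Under the hypotheses of Lemma 5,*
$$\Pr\big(\text{the window is rejected and }\pi_{S_\ell\cup\{0\}}>e^{-\kappa/2}\big)\le C\delta+o(1).$$

*Proof:* We use the following case of Hoeffding's inequality.

**(H)** A sum of at most $4b$ independent variables in $[-2H,2H]$ deviates from its mean by $\delta b$ or more, in a given direction, with probability at most $e^{-\delta^2b/(32H^2)}\le e^{-6\kappa}$.

Fix $0\le j<J$, and write $S=S_j$, $R=R_{j+1}$ and $S'=S\cup R$. We claim that
$$\Pr\big(\pi_S\ge e^{-\kappa}\text{ and no string passes in round }j+1\big)\le32\delta+o(1).\tag{7}$$

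Consider the conditional probability of $\{f_U(\mathbf Y)\le ne^\kappa g(\mathbf Y)\}$ given $w$, the colors, $U$ and $\mathbf Y_{S'}$. By Lemma 5 and Markov's inequality, it is at least $1/2$ except with probability $32\delta+o(1)$. In that case, integrating out the other coordinates gives
$$g(\mathbf Y_{S'})\ge\frac{f_U(\mathbf Y_{S'})}{2ne^\kappa}.$$
Markov's inequality also gives $g(\mathbf Y_S)\le e^\kappa p(\mathbf Y_S)$ except with probability $e^{-\kappa}$. If $\pi_S\ge e^{-\kappa}$, then $p(\mathbf Y_S)\le e^\kappa f_U(\mathbf Y_S)/n$.

Let $\omega(v)=w(v)f_v(\mathbf Y_S)/g(\mathbf Y_S)$ be the sampling law of round $j+1$. The last three inequalities imply
$$\sum_v\omega(v)\frac{f_v(\mathbf Y_R)}{f_U(\mathbf Y_R)}=\frac{g(\mathbf Y_{S'})}{g(\mathbf Y_S)f_U(\mathbf Y_R)}\ge\tfrac12e^{-3\kappa}.\tag{8}$$
For (7), it remains to show that the probability that (8) holds and no string passes is $o(1)$.

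Condition on $w$, $U=u$, $\mathbf Y_S$ and the colors. We may assume $|R|\le2b$, which fails with probability at most $e^{-b/3}$. Now $\omega$ is fixed and $\mathbf Y_R\sim f_u$. Call $v$ *near* if it differs from $u$ in at most $2\delta b$ coordinates of $R$, and *far* otherwise.

*Case 1: $\omega(\text{near})\ge e^{-4\kappa}$.* The list contains a near string except with probability $\exp(-e^\kappa)$. The list is independent of $\mathbf Y_R$. By (H), its first near string passes except with probability $e^{-6\kappa}$.

*Case 2: $\omega(\text{near})<e^{-4\kappa}$.* Let $E=\{\hat d_{j+1}(u)\le\delta b\}$. By (1) and (H), $f_u(E^c)\le e^{-6\kappa}$, and $f_v(E)\le e^{-6\kappa}$ for every far $v$. The left side of (8), multiplied by $\mathbf 1_E$, therefore has mean at most
$$\sum_v\omega(v)f_v(E)\le e^{-4\kappa}+e^{-6\kappa}.$$
By Markov's inequality, (8) has probability $O(e^{-\kappa})$. This proves (7).

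If the window is rejected and a string passes in round $\ell+1$, then $\sigma=\ell+1$. This has probability at most $1/J=\delta$, because $\ell$ is independent of $\sigma$. Averaging (7) over $j=\ell$ gives
$$\Pr(\text{rejected and }\pi_{S_\ell}\ge e^{-\kappa})\le33\delta+o(1).$$

Finally, let $\rho$ be the posterior of $U_0$ given $S_\ell$ and $\mathbf Y_{S_\ell}$. The ratio $\pi_{S_\ell\cup\{0\}}/\pi_{S_\ell}$ equals $f_{U_0}(\mathbf Y_0)/f_\rho(\mathbf Y_0)$. Its conditional mean is $\sum_a\int\rho_af_a^2/f_\rho\le M$. It therefore exceeds $e^{\kappa/2}$ with probability $o(1)$. ∎

**Lemma 7.** *For the masked candidate,*
$$\frac1n\sum_i\Pr\big(\text{the window at $i$ is accepted and }\tilde X_i\ne x_i\big)\le12\delta+o(1).$$

*Proof:* Fix $w$ and a block, and first use an *unconditioned* coloring. Fix a window of the block, with clean string $u$, and a round $j$. Condition on $S_{j-1}$, the outputs on it, the sampling seeds and the set $R_0\cup R_j$. This fixes the list of round $j$. We may assume $|R_0\cup R_j|\le4b$, which fails with probability at most $e^{-2b/3}$.

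Each coordinate of $R_0\cup R_j$ is now independently of color $0$ or $j$ with equal probability. Its output is independent of the conditioning. For a listed string $v$, the difference
$$|\{s\in R_0:v_s\ne u_s\}|-\hat d_j(v)$$
is thus a sum of independent terms, which have mean zero by (1). By (H), it exceeds $\delta b$ with probability at most $e^{-6\kappa}$.

Take a union bound over strings, rounds and windows. Except with probability $O(Ke^{-\kappa})$, every passing string in the block has at most $4\delta b$ errors on its set $R_0$.

Let $Z$ count the color-$0$ positions of the block at which the leftmost accepted decoding is wrong. Put $Z=0$ if no window is accepted. Every window of the block covers the whole block. Allowing one more error for its center, we obtain
$$\mathbb EZ\le4\delta b+1+O(K^2e^{-\kappa})\le4\delta b+2$$
for large $n$.

The algorithm at position $i$ uses this experiment conditioned on $i$ having color $0$, an event of probability $\eta$. The probabilities in the lemma therefore sum over the block to at most $\mathbb EZ/\eta$. There are at most $3n/K$ blocks, and $\eta K=b\to\infty$, so the lemma follows. ∎

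**Proof of Theorem 1.** Consider any sequence of instances $(x^n,k)$ with $n\to\infty$. Suppose $\mu_k\sqrt{\log n}\to0$ in case (a), or $\mu_k\log n\to0$ in case (b). We show that
$$\mathbb EL\le D^k_{x^n}+C\sqrt\delta+o(1).\tag{9}$$
This suffices. Choose $\delta=\Theta(\epsilon^2)$ with $C\sqrt\delta<\epsilon$. If no $\gamma$ and $n_0$ worked, there would be a sequence of instances contradicting (9).

By Lemma 2 and the monotonicity of $\mu_k$, we may assume $k\le\bar k$. We first show that some candidate satisfies (9) on independent test data.

*The plain candidate.* Suppose $\mu_k\log n\to0$. This covers case (b). By (2), it also covers the instances of case (a) with $M^K\le\sqrt n$. Lemma 3 gives
$$\Pr\big(\beta m_Uf_U(\mathbf Y)>\delta^2p(\mathbf Y)\big)\le\delta^{-2}n\beta\,\mathbb E[m_U\pi]=o(1).$$
Lemma 4 yields $\mathbb E\|g-p\|_1\le C\sqrt\delta+o(1)$, and Lemma 1 gives the required bound.

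*The masked candidate.* Now consider case (a) with $M^K>\sqrt n$. By Hoeffding's inequality, $0\le\hat F_u(\dagger)-F_u(\dagger)\le\delta$ for all $u$, except with probability $2M^Ke^{-n\delta^2/2}=o(1)$.

Condition on the first run and on these simulations. Apply Lemma 4 to the second run, with $m_u=B$ and $\mathcal T_u$ the whole observation space. We bound the mean of $\zeta$ in two parts.

- At $\dagger$, the required inequality can fail only if $P(\dagger)<\beta B/\delta^2$. This contributes $o(1)$.
- On rejection, $F_U(O)/P(O)=n\pi_{S_\ell\cup\{0\}}$. Since $n\beta Be^{-\kappa/2}\to0$, Lemma 6 bounds this contribution by $C\delta+o(1)$.

Jensen's inequality now gives
$$\mathbb E\Big\|\sum_uw'(u)F_u-P\Big\|_1\le C\sqrt\delta+o(1).\tag{10}$$

Let $\phi$ attain $D^k_{x^n}$. Define a randomized rule $\tilde\phi$ as follows: fill the coordinates outside $S_\ell\cup\{0\}$ with independent draws from $\nu=\alpha^{-1}\min_af_a$, and apply $\phi$. Given $U=u$ and $\ell$, the filled window has independent coordinates. The noncentral ones have densities $(1-\varrho)f_{u_s}+\varrho\nu$, where $\varrho\le(J+1)\eta\le2\delta/\sqrt K$.

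Each such density has $\chi^2$-divergence at most $\varrho^2/\alpha$ from $f_{u_s}$. The whole window therefore has $\chi^2$-divergence at most $e^{4\delta^2/\alpha}-1$ from $f_u$, and total variation distance at most $C\delta$. So $\tilde\phi$ has risk at most $D^k_{x^n}+C\delta$. This is the only use of Assumption 2.

Rejection depends only on the context $c=(\xi,y_{S_\ell})$. Apply Lemma 1 to the rejected contexts and use (10). On the rejection event, the candidate's expected loss exceeds that of $\tilde\phi$ by at most $C\sqrt\delta+o(1)$. On the acceptance event, it incurs the smallest possible loss unless $\tilde X_i\ne x_i$, which Lemma 7 controls. Thus the masked candidate satisfies (9) on independent test data.

*Reuse of the data and selection.* Form $Y'$ from $Y^n$ by independently redrawing the outputs on all training spans. Given the training, $Y'$ has the law of a channel output for $x^n$, so the preceding bounds apply to it.

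With the weights fixed, each decision uses only outputs within distance $B$ and its own independent randomness. Replacing $Y^n$ by $Y'$ therefore affects at most $2T\cdot4B\le8\delta n$ positions. It changes both $L$ and $\hat L$ by at most $C\delta$, simultaneously for all candidates.

On $Y'$, (1) shows that $\hat L-L$ is an average of bounded terms with conditional mean zero. Terms more than $2B$ apart are conditionally independent, so $\mathbb E(\hat L-L)^2\le CB/n$. There are at most $B+1$ candidates. Hence, on the original data,
$$\mathbb E\max_{\text{candidates}}|\hat L-L|\le C\delta+CB/\sqrt n.$$
Selecting the smallest $\hat L$ costs at most twice this amount. This proves (9). ∎

## Appendix B: Proof of Theorem 2

We prove both parts together, using a random sequence built from a codebook. Notation introduced here is local to this appendix.

In (a), use only the symbols $0,1$ and put $m=2$. In (b), put $m=3$. The three densities in (b) are linearly independent because the $3\times3$ matrix with zero diagonal and ones elsewhere is invertible.

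Let $q=\frac1m\sum_{a<m}f_a$, and use the same symbol for its product densities. Let $I_0$ be the mutual information for a uniform input. In both cases $0<I_0<\log m$. Put
$$\imath(u;y)=\log\frac{f_u(y)}{q(y)}.$$
For one letter, this is at most $\log m$, and it is below $-s$ with probability at most $e^{-s}$. All its moments are therefore finite. In (b), it equals $I_0=\log(3/2)$ almost surely.

**Step 1: The sequence.** For a codeword length $d$, set
$$F=\Big\lfloor\frac n{5d}\Big\rfloor,\qquad r=\begin{cases}A\sqrt d&\text{in (a)},\\ Ad&\text{in (b)},\end{cases}\qquad N=\lceil F/r\rceil,\qquad\Delta=\log N-dI_0.$$
The constants $A$ and $t$ will be chosen in that order. For $d=\Theta(\log n)$, increasing $d$ by one decreases $\Delta$ by $I_0+o(1)$. We can therefore choose $d\sim\log n/I_0$ with
$$\Delta=t\sqrt d+O(1)\ \text{ in (a)},\qquad\Delta\in[t,t+1]\ \text{ in (b)}.$$

Draw a codebook $\mathbf c=(c_1,\dots,c_N)$ of independent uniform strings of length $d$. Draw $F$ independent uniform labels in $\{1,\dots,N\}$. The clean sequence consists of $F$ frames. Each frame is a fixed padding string of length $4d$, followed by the codeword with that frame's label. Fill the fewer than $5d$ leftover positions with zeros, and set $k=2d$.

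At most $10d$ windows meet the leftover positions. Every other window meets at most one codeword, so it is determined by that codeword and its phase modulo $5d$. For large $n$, it follows that
$$N_k\le5dN+10d\le2n/r.$$
Fix $A$ large enough that this gives the required bound on $N_k/n$.

We choose the padding so that a noisy window reveals its phase. For two distinct phases, at least $2d+1$ window coordinates are padding under both. Each such coordinate pairs two different padding positions, and each padding position belongs to at most two pairs. At least $2d/3$ of these pairs can therefore be chosen disjoint.

For a uniformly random padding, at least $d/4$ of the disjoint pairs carry different symbols, except with probability $e^{-\Omega(d)}$. By a union bound, some padding has this property for all pairs of phases. Fix it. Likelihood-ratio tests on these coordinates distinguish any two phases with error $e^{-\Omega(d)}$. The true phase wins all its tests with probability $1-o(1)$.

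**Step 2: No denoiser finds many codewords.** Let $W_1,\dots,W_F$ be the noisy codewords. Given $\mathbf c$, they are independent with density $\frac1N\sum_jf_{c_j}$. Let $\mathbb P$ be the joint law of $\mathbf c$, $Y^n$ and the denoiser's randomness. Let $\mathbb Q$ be the law obtained by drawing the $W_i$ independently from $q$ instead, independently of $\mathbf c$.

Apply Jensen's inequality to the codewords that were not sent. This gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le F\,\mathbb E\log(1+e^{\imath}/N),$$
where $\imath$ is evaluated at a uniform codeword and its output. In (a), for large $n$, the expectation is at most
$$\log2+\mathbb E(\imath-dI_0-\Delta)_+\le\log2+\frac{\mathrm{Var}(\imath)}\Delta\le\frac{C\sqrt d}t.$$
In (b), it is at most $e^{-t}$. Since $F\le rN$, in both cases
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le CANd/t.\tag{11}$$

The denoiser outputs $F$ strings in the codeword slots. Call $c_j$ *found* if it is within Hamming distance $\theta d$ of one of them. Let $Z$ be the number of found codewords.

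Under $\mathbb Q$, given these outputs, the codewords are found independently. Each is found with probability at most
$$Fm^{-d}e^{d\,\mathrm{ent}(\theta)}m^{\theta d}\le e^{-c_0d}.$$
Here $\theta,c_0>0$ can be chosen to depend only on the channel, because $\log F=dI_0+o(d)$ and $I_0<\log m$. Thus $\mathbb E_{\mathbb Q}e^{c_0dZ}\le2^N$.

The variational inequality $\mathbb E_{\mathbb P}V\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^V$, together with (11), gives
$$\frac{\mathbb E_{\mathbb P}Z}N\le\frac{CA}{c_0t}+\frac{\log2}{c_0d}.$$
Fix $t$ so that the right side is at most $1/4$ for large $n$.

**Step 3: The genie recognizes a positive fraction of the copies of most codewords.** Call a frame *clear* if its true label has posterior probability at least $3/4$, given $\mathbf c$ and its noisy codeword. Let $\rho_j(\mathbf c)$ be the probability that a frame with label $j$ is clear. We claim that, for some constant $p_0>0$ and all large $n$,
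$$\Pr(\rho_j\ge p_0)\ge2/3.\tag{12}$$

*Case (a).* For at least one $a\in\{0,1\}$, the variable $\log(f_a/q)$ has positive variance under $f_a$. Otherwise, $f_1/f_0$ would be constant on $\{f_0>0\}$, and $f_0/f_1$ would be constant on $\{f_1>0\}$. The overlap makes both constants positive, which forces $f_0=f_1$.

By Chebyshev's inequality, with probability at least $3/4$ the number of zeros of $c_j$ is within $\sqrt d$ of $d/2$. For such a codeword and its output $W$, the variable $\imath(c_j;W)$ has mean $dI_0+O(\sqrt d)$ and variance $\Theta(d)$. The Berry–Esseen theorem gives a constant $p_0>0$ with
$$\Pr\big(\imath(c_j;W)\ge\log(Nd)\mid c_j\big)\ge2p_0.$$

The sum $\sum_{j'\ne j}f_{c_{j'}}(W)/q(W)$ has mean at most $N$. It exceeds $Nd/3$ with probability at most $3/d$. The conditional probability of this event given $\mathbf c$ is therefore at most $p_0$, with probability $1-o(1)$. If $\imath(c_j;W)\ge\log(Nd)$ and the sum is at most $Nd/3$, the frame is clear. This proves (12).

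*Case (b).* A frame is clear exactly when no other codeword has positive likelihood. Each other codeword has positive likelihood with probability $e^{-dI_0}$, so
$$\mathbb E\rho_j=(1-e^{-dI_0})^{N-1}=\exp(-e^\Delta)+o(1).$$
Two independent outputs of $c_j$ fall in different unit intervals in $D\sim\mathrm{Bin}(d,1/2)$ coordinates. Another codeword is compatible with both with probability $e^{-dI_0}2^{-D}$. Hence
$$\mathbb E\rho_j^2=\mathbb E\big(1-2e^{-dI_0}+e^{-dI_0}2^{-D}\big)^{N-1}=\exp(-2e^\Delta)+o(1).$$
Chebyshev's inequality gives (12) with $p_0=\frac12\exp(-e^{t+1})$.

In both cases, given $\mathbf c$, the number of clear frames with label $j$ is $\mathrm{Bin}(F,\rho_j/N)$. Since $F/N\to\infty$, it is at least $p_0F/(2N)$ with probability $1-o(1)$ whenever $\rho_j\ge p_0$. Combine this with (12) and Step 2. The expected number of clear frames whose codeword is not found is at least
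$$N\Big(\frac23-\frac14-o(1)\Big)\frac{p_0F}{2N}\ge\frac{p_0F}6.\tag{13}$$

**Step 4: The regret.** Consider the rule that knows $\mathbf c$ and the frame boundaries. It outputs the known symbols outside the codeword slots. Inside slot $i$, it outputs the most probable symbols given $\mathbf c$ and $W_i$.

A window centered in a slot contains the whole slot. By Step 1, a $k$-th order sliding-window denoiser depending on $\mathbf c$ implements this rule with additional loss $o(1)$. The expected loss of the rule is therefore at least $\mathbb ED^k_{x^n}-o(1)$.

Condition on $\mathbf c$, $Y^n$ and the denoiser's randomness. The labels are independent, so the rule minimizes the conditional error probability at every position. Suppose some label has posterior probability at least $3/4$ in a frame. Then the denoiser's conditional excess loss is at least $1/2$ at each coordinate where its output differs from that label's codeword.

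Every frame counted in (13) has more than $\theta d$ such coordinates. Hence
$$\mathbb E\big[L-D^k_{x^n}\big]\ge\frac1n\cdot\frac{p_0F}6\cdot\frac{\theta d}2-o(1)=\frac{p_0\theta}{60}-o(1),$$
uniformly over denoisers. For large $n$, some realization $x^n$ therefore has regret at least $\epsilon=p_0\theta/100$. Every realization satisfies the bound on $N_k$ from Step 1, and (2) gives the bound on $\mu_k$. ∎
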